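# How Much Confounding Does It Take? Limits of Pointwise Sensitivity Bounds with Several Causes

Claude

*Autonomous unpublished manuscript*

**Abstract** White and Chalak bound the bias of an apparent marginal effect by the size of a score that measures dependence between the causes and the unobservables. We ask whether such pointwise bounds find the least confounding, measured uniformly over the values of the causes, that reconciles the data with a hypothesis about the response.

We first consider the hypothesis of monotonicity, for a binary or finitely ordered response whose extreme categories have probability at least $\alpha$. The bounds are exact with one cause. With two or more causes, we determine the exact worst-case factor by which they understate the confounding required. It is $1+\frac12\log\frac{1-\alpha}{\alpha}$ for Fisher information, $2(1-\alpha)$ for Rosenbaum's log odds ratio, and $1$ for the marginal sensitivity model.

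We then consider a bound on mean square effects, for a scalar response with a regular positive density. The pointwise bounds are again exact with one cause. They are correct within a factor $\sqrt5$ for log-concave densities and any number of causes. No constant factor suffices for two causes and mixtures of two normal densities.

## 1 Introduction

Since Cornfield et al. (1959), a standard way to defend a causal conclusion has been to calculate how much unobserved confounding would be needed to overturn it. Rosenbaum (1989) and Tan (2006) supply widely used scales for this calculation, and Masten and Poirier (2020) study the frontier at which a conclusion breaks down. The calculation is sharp if some data generating process overturns the conclusion with just the stated amount of confounding. Dorn and Guo (2023) establish sharp bounds in Tan's model for a binary treatment.

For continuous causes, White and Chalak (2006, theorem 4.7) (WC) split an apparent marginal effect into a true effect and a covariance with a "marginal discrepancy score." They bound the covariance by the Cauchy–Schwarz inequality, note that Hölder's inequality gives alternatives, and observe that equality can hold at a given point. Chernozhukov et al. (2021) bound the bias of average derivatives using the mean square of the same score. Jeffrey Zhang (2025) uses its supremum and optimizes separately at each dose.

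An explanation of the data must work at all points at once, with one population and one response function. Our goal is to determine how much this requirement adds to WC's inequalities. For the two hypotheses we study, it adds nothing when there is one cause. When there are two, it can add a great deal, even in probit and logit models.

Relative to the sensitivity literature, the main contribution is an exact calculation of this loss under the monotone response hypothesis of Manski (1997), for ordered discrete responses. It covers every $L^q$ norm of the score as well as its range. For bounded effects, we show that no local inequality can be sharp, even up to a constant. This contrasts with the Lipschitz restrictions on counterfactual means studied by Junzhe Zhang (2026). There, a Lipschitz inequality for the regression exhausts the empirical content of the model in any dimension.

Relative to the optimal transport literature, WC's decomposition is a continuity equation with a source term, the equation underlying the Hellinger–Kantorovich geometry of Liero, Mielke, and Savaré (2018). Jaffe et al. (2026) use this geometry to trade off the variance and sensitivity of estimators. Our one-cause results adapt the known superposition principle for this equation (Maniglia, 2007) and serve as benchmarks. Lavenant (2019) shows that superposition without a source term can fail with several parameters. That failure requires a vector response. Ours occurs for a scalar response and is created by the confounding.

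Section 2 sets out the framework. Section 3 treats monotone responses, and Section 4 treats bounded effects. Section 5 concludes. All proofs are in the Mathematical Appendix.

## 2 Structures and Discrepancy Scores

### 2.1 Structures

We fix a value of the covariates and suppress it. The causes $D$ take values in $\mathcal D=[0,1]^k$, and $\partial_j$ denotes differentiation in $d_j$. The *data* are the conditional distributions of a scalar response $Y$ given $D=d$, for $d\in\mathcal D$.

**Definition 2.1** A *structure* for the data consists of a $\sigma$-finite measure space $(\mathcal U,\nu)$, probability densities $g(u\mid d)$ with respect to $\nu$, and a response function $r(d,u)$. Both $g$ and $r$ are jointly measurable, and:

(a) for every $d$, if $U$ has density $g(\cdot\mid d)$, then $r(d,U)$ has the distribution of $Y$ given $D=d$;

(b) $g(u\mid\cdot)$ is continuously differentiable for every $u$, and each score $S_j\equiv\partial_j\log g$, defined where $g>0$, has mean zero under $g(\cdot\mid d)$ for every $d$. ■

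The dimension of $U$ is unrestricted, and $g$ may vanish. Conditional exogeneity is the case $S_j\equiv0$. We write $P_d$, $E_d$, $\mathrm{sd}_d$, and $\|\cdot\|_d$ for probability, expectation, standard deviation, and $L^2$ norm given $D=d$. We put $\mu_\tau(d)\equiv E_d\,\tau(Y)$.

When $0<d_j<1$, the derivative $\partial_jg$ vanishes wherever $g$ does. Hence, if $E_d|S_j|$ is bounded, Fubini's theorem gives

$$E_{d+he_j}f(U)-E_df(U)=\int_0^hE_{d+se_j}[f(U)S_j]\,ds \tag{1}$$

for every bounded measurable $f$, where $e_j$ is the $j$th unit vector.

### 2.2 Measures of Confounding

We measure confounding by a norm $N$ of the score. This is either an $L^q$ norm, $1\le q\le\infty$, or the range $\operatorname{ess\,sup}S-\operatorname{ess\,inf}S$. Three choices have familiar meanings.

- The $L^2$ norm is WC's $\sigma_j(d)$. Its square is the Fisher information in $U$ about $d_j$.
- The $L^\infty$ norm gives the continuous marginal sensitivity model of Jeffrey Zhang (2025).
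- The range is the largest log odds ratio between two units, per unit of dose. It gives a nonparametric form of Rosenbaum's (1989) model.

For the $L^q$ norm, define $N^*(f)\equiv\min_c\|f-c\|_{q'}$, where $1/q+1/q'=1$. For the range, define $N^*(f)\equiv\frac12E|f-Ef|$. When $ES=0$, Hölder's inequality gives

$$|E fS|\le N(S)\,N^*(f),\qquad E|S|\le N(S). \tag{2}$$

On a finite probability space, $N^*(f)$ is the maximum of $EfS$ over mean-zero $S$ with $N(S)\le1$. For $L^q$ this is the usual duality. For the range, the centered indicator of $\{f>Ef\}$ attains the maximum.

A subscript $d$ on $N$ or $N^*$ indicates evaluation under $P_d$. Functions on $(0,1)$ are evaluated under Lebesgue measure.

## 3 Monotone Responses

### 3.1 The Local Bound

**Assumption A.1** The response takes values in $\{0,\dots,m\}$. The functions $F_i(d)\equiv P_d(Y\le i)$ are continuously differentiable, and for a given $\alpha\in(0,\frac12)$,
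$$\alpha\le F_0(d)<\dots<F_{m-1}(d)\le1-\alpha .\qquad■$$

A structure is *monotone* if $r$ takes values in $\{0,\dots,m\}$ and $r(\cdot,u)$ is nondecreasing in each cause for every $u$. In such a structure, any negative apparent effect is due to confounding. The least confounding consistent with monotonicity is

$$b^*\equiv\inf_{\text{monotone structures}}\ \sup_{j,d}N_d(S_j).$$

WC's argument, applied to every nondecreasing $\tau$, yields a lower bound for $b^*$. This *local bound* $b_{\rm loc}$ is the least $b\ge0$ such that

$$-\partial_j\mu_\tau(d)\le b\,N_d^*(\tau(Y))\quad\text{for all }j,\ d,\text{ and nondecreasing }\tau. \tag{3}$$

For the $L^2$ norm, the right side is $b\,\mathrm{sd}_d(\tau(Y))$, as in WC's theorem 4.7(iii).

### 3.2 The Exact Loss

Let $K(t)\equiv N^*(1_A)$ for an event $A$ of probability $t\in(0,1)$. This function is positive and concave. For any positive concave $L$ on $(0,1)$, let $L_\alpha$ equal $L$ on $[\alpha,1-\alpha]$, vanish at $0$ and $1$, and be linear on the two remaining intervals. Then $L_\alpha$ is concave and Lipschitz.

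**Theorem 3.1** Suppose Assumption A.1 holds.

(i) If $k=1$, then $b^*=b_{\rm loc}$.

(ii) For every $k$,
$$b_{\rm loc}\le b^*\le N(K_\alpha')\,b_{\rm loc}.$$

(iii) For every $k\ge2$, the supremum of $b^*/b_{\rm loc}$ over binary data satisfying A.1 with $b_{\rm loc}>0$ equals $N(K'_\alpha)$. ■

**Corollary 3.2** Under Assumption A.1, with $k\ge2$, the worst-case ratios are as follows.

| Norm of the score | $K(t)$ | $\sup b^*/b_{\rm loc}$ |
|---|---|---|
| $L^2$ | $\sqrt{t(1-t)}$ | $\left(1+\frac12\log\frac{1-\alpha}{\alpha}\right)^{1/2}$ |
| Range | $t(1-t)$ | $2(1-\alpha)$ |
| $L^\infty$ | $\min(t,1-t)$ | $1$ |
| $L^1$ | $1/2$ | $1$ |

■

The whole worst-case loss thus arrives with the second cause. Additional causes and additional response categories do not increase it. At $\alpha=0.01$, the Fisher information required can be about 3.3 times the amount reported by the local bound, and the factor diverges as $\alpha\to0$. In the marginal sensitivity model, the local bound stays exact for any number of causes.

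To see the mechanism, think of a binary response determined by a threshold. At a single point, the cheapest explanation of a negative slope uses a score that distinguishes only between units above and below that threshold. A strong second cause moves the threshold through the population over so short an interval that the composition of the population can hardly change. One score must then explain the negative slope at every threshold. The function $K_\alpha'$ is the cheapest score that does so.

The same mechanism operates in textbook models.

**Corollary 3.3** Let $k=2$ and $P_d(Y=1)=\Psi(\gamma(d_2-\frac12)-d_1)$ for a binary $Y$, with $\gamma>0$.

(i) For the probit link $\Psi$ and the $L^2$ norm, $b_{\rm loc}^2=2/\pi$ for every $\gamma$, whereas $(b^*)^2\to1$ as $\gamma\to\infty$.

(ii) For the logit link and the range, $b_{\rm loc}=1$ for every $\gamma$, whereas $b^*\to2$ as $\gamma\to\infty$. ■

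In (ii), the pointwise analysis says that a confounder with odds ratio $e$ per unit of $d_1$ could account for the negative coefficient. As the second cause becomes strong, the odds ratio actually required tends to $e^2$.

## 4 Responses with Bounded Effects

### 4.1 One Cause

We now restrict the size of effects and leave their sign free.

**Assumption A.2** The conditional distribution function $F(y\mid d)$ is continuously differentiable on $\mathbb R\times\mathcal D$, with density $p(y\mid d)>0$. For the quantile function $Q(t\mid d)$, each map $d\mapsto\partial_jQ(\cdot\mid d)$ is continuous into $L^2(0,1)$. ■

A structure is *smooth* if $r(\cdot,u)$ is continuously differentiable for every $u$. Following WC's theorems 4.7 and 4.8, put
$$\sigma_j(d)\equiv\|S_j\|_d,\qquad\sigma_{r,j}(d)\equiv\|\partial_jr\|_d.$$

A pair $(a,b)$ of positive numbers is *attainable* if some smooth structure has $\sigma_{r,j}(d)\le a$ and $\sigma_j(d)\le b$ for all $j$ and $d$. It is *locally admissible* if

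$$|\partial_j\mu_\tau(d)|\le a\,\|\tau'(Y)\|_d+b\,\mathrm{sd}_d(\tau(Y)) \tag{4}$$

for all $j$, all $d$, and all $\tau$ with $\tau'\in C_c^\infty(\mathbb R)$. The two terms on the right bound the two terms in WC's decomposition.

**Proposition 4.1** Suppose Assumption A.2 holds.

(i) Every attainable pair is locally admissible.

(ii) If $k=1$ and $(a,b)$ is locally admissible, then $(a+\varepsilon,b+\varepsilon)$ is attainable for every $\varepsilon>0$. ■

With one cause, WC's inequalities therefore trace the entire frontier between causation and confounding.

### 4.2 Several Causes

Say that a density is a *two-normal mixture with separation at most $R$* if it mixes two normal densities that have a common standard deviation $s$ and means at most $2Rs$ apart.

**Theorem 4.2** Suppose Assumption A.2 holds, $k$ is arbitrary, and $(a,b)$ is locally admissible.

(i) If every $p(\cdot\mid d)$ is log-concave, then $(\sqrt5\,a,\sqrt5\,b)$ is attainable.

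(ii) If every $p(\cdot\mid d)$ is a two-normal mixture with separation at most $R$, then $(Ma,Mb)$ is attainable with $M=4e^{R^2/2}$. ■

The structure used here has two unobservables, however many causes there are. One is distributed as a noisy measurement of the response. The other is the rank of the response given that measurement. Changes in the data at scales above the noise level are assigned to confounding, and finer changes are assigned to causation.

The next result shows that a restriction on the shape of the density is indispensable.

**Theorem 4.3** There are constants $c,C>0$ with the following property. For every sufficiently large integer $n$, there are smooth data on $[0,1]^2$ that satisfy A.2, consist of two-normal mixtures with separation at most $1+4\sqrt{\log n}$, and are such that:

(i) the square is the union of two relatively open sets, on each of which the data have a smooth structure with $\sigma_j,\sigma_{r,j}\le C/n$; in particular, $(C/n,C/n)$ is locally admissible;

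(ii) every smooth structure on the whole square with $\int_{\mathcal D}(\sigma_{r,1}^2+\sigma_{r,2}^2)\le1$ satisfies
$$\left(\int_{\mathcal D}(\sigma_1^2+\sigma_2^2)\right)^{1/2}\ge c\,n^{-2/3}.\qquad■$$

The confounding required exceeds the local requirement by a factor of order at least $n^{1/3}$. This holds even though (ii) permits much larger effects and restricts both quantities only on average.

By (i), these data satisfy every necessary condition for the bounds $(C/n,C/n)$ that can be derived from an arbitrarily small neighborhood of a point. Adding inequalities for higher derivatives to (4) therefore cannot close the gap.

**Corollary 4.4** Fix $k\ge2$. Let $M(R)$ be the infimum of the factors $M$ for which local admissibility of $(a,b)$ always implies attainability of $(Ma,Mb)$, among data that satisfy A.2 and are two-normal mixtures with separation at most $R$. For all sufficiently large $R$,
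$$e^{R^2/50}\le M(R)\le4e^{R^2/2}.\qquad■$$

## 5 Summary and Conclusion

For the two hypotheses studied here, WC's inequalities give the least confounding needed to explain the data when there is one cause. With several causes they omit the requirement that local explanations fit together. Under monotonicity and A.1, we obtain the exact worst-case cost of this omission, and it depends on the scale used to measure confounding. Under bounded effects and A.2, the cost is at most $\sqrt5$ for log-concave responses, and its worst case is $\exp(\Theta(R^2))$ for two-normal mixtures.

We have not determined the best constant in Theorem 4.2(i) or the best exponent in Corollary 4.4. Computing $b^*$ for given data with several causes, and estimating it from a sample, are also left open.

## 6 Mathematical Appendix

The first lemma is the method of characteristics, written in terms of ranks.

**Lemma 6.1** Let $H(s,t)$ be smooth on $[0,k]\times[0,1]$ and vanish at $t=0,1$. Let $V$ solve $\partial_sV=H(s,V)$ with $V(0,u)=u$. Then $g(u\mid s)\equiv\partial_uV(s,u)$ is a positive density on $(0,1)$. Under this density $V(s,U)$ is uniform, and the score is $(\partial_tH)(s,V)$, which has mean zero. ■

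**Proof** The flow $V(s,\cdot)$ is an increasing diffeomorphism of $[0,1]$, so it is the distribution function of $g(\cdot\mid s)$. Differentiating the equation in $u$ gives $\partial_sg=(\partial_tH)(s,V)\,g$. Finally, $\int_0^1\partial_tH\,dt=0$. ■

**Lemma 6.2** Let $L$ be Lipschitz on $[0,1]$ and vanish at both ends. For every $\varepsilon>0$ there is a smooth $H$, vanishing at both ends, with $H>L$ on $[\alpha,1-\alpha]$ and $N(H')\le N(L')+2\varepsilon$. ■

**Proof** Extend $L$ to be odd and 2-periodic. Convolve it with a smooth even probability kernel narrow enough that the uniform error is below $\varepsilon\alpha(1-\alpha)$. The result vanishes at $0$ and $1$. Its derivative is even and is an average of translates of the even periodic function $L'$, so its norm is at most $N(L')$. Now add $\varepsilon t(1-t)$, and note that $N(1-2t)\le2$. ■

**Lemma 6.3** Let $N$ be the range or an $L^q$ norm with $1<q<\infty$. Let $L$ be positive and concave on $(0,1)$, and fix $\beta\in(0,\frac12)$ and $s_0\in[0,1]$. Consider binary data $\mu^h(d)=P_d(Y=1)$ on $[0,1]^2$, indexed by $h\downarrow0$. Suppose that for each $t\in[\beta,1-\beta]$ there is $s_h(t)=s_0+O(h^2)$ with
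$$\mu^h(0,s_h(t))=t,\qquad\mu^h(h,s_h(t))=t-hL(t)+o(h).$$
Then $\liminf_{h\to0}b^*(\mu^h)\ge N(L_\beta')$. ■

**Proof** Take any sequence $h\to0$ and monotone structures for which $B_h\equiv\sup_{j,d}N_d(S_j)$ tends to a finite limit $B$. We show that $B\ge N(L'_\beta)$.

Fix finitely many distinct $t_i\in[\beta,1-\beta]$ and weights $c_i\ge0$. Put
$$A_i\equiv\{u:r((0,s_h(t_i)),u)=1\},\qquad f\equiv\sum_ic_i1_{A_i},\qquad f_0\equiv\sum_ic_i1_{[0,t_i]}.$$
Monotonicity in $d_1$ gives $P_{(h,s_h(t_i))}(A_i)\le\mu^h(h,s_h(t_i))$. By (1) and (2), moving the second coordinate to $s_0$ changes probabilities by $O(h^2)$. Hence
$$E_{(0,s_0)}f-E_{(h,s_0)}f\ge h\sum_ic_iL(t_i)+o(h). \tag{5}$$

Monotonicity in $d_2$ makes the sets $A_i$ nested. Also, $P_{(x,s_0)}(A_i)=t_i+O(h)$ uniformly in $x\in[0,h]$. The distribution of the finitely valued variable $f$ under $P_{(x,s_0)}$ therefore converges to that of $f_0$, uniformly in $x$. By (1) and (2), the left side of (5) is at most $hB_h(N^*(f_0)+o(1))$. Since $\sum_ic_iL(t_i)=\int f_0L_\beta'$, we obtain
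$$\int_0^1f_0L_\beta'\le B\,N^*(f_0). \tag{6}$$

Adding constants and taking uniform limits, up to null sets, extends (6) to all bounded nonincreasing $f_0$ that are constant on $(0,\beta)$ and on $(1-\beta,1)$.

For the $L^q$ norm, take $f_0=\operatorname{sgn}(L'_\beta)|L'_\beta|^{q-1}$. Then (6) gives $\|L'_\beta\|_q^q\le B\|L'_\beta\|_q^{q-1}$.

For the range, take $f_0=1_{[0,\beta]}-1_{(1-\beta,1]}$. The left side of (6) is $L(\beta)+L(1-\beta)=\beta N(L'_\beta)$, and $N^*(f_0)=\beta$. ■

**Proof of Theorem 3.1** We first record the properties of $K$. For $q>1$,
$$K(t)^{q'}=\min_c\{t|1-c|^{q'}+(1-t)|c|^{q'}\}$$
is concave, and hence so is $K$. For $q=1$ we have $K=\frac12$, and for the range $K=t(1-t)$. Duality on a two-point space gives $K(t)=t(1-t)/N(1_A-t)$. Thus $K$ is smooth on $(0,1)$ for the norms in Lemma 6.3.

*The inequality $b^*\ge b_{\rm loc}$.* Consider a monotone structure with $N_d(S_j)\le B$ throughout. Fix $d$ with $d_j<1$ and a nondecreasing $\tau$, and put $f\equiv\tau(r(d,\cdot))$. Monotonicity, (1), and (2) give
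$$\mu_\tau(d)-\mu_\tau(d+he_j)\le E_df-E_{d+he_j}f\le B\int_0^hN^*_{d+se_j}(f)\,ds.$$
Each value of $f$ has positive probability under $P_d$, and these probabilities are continuous in $s$ by (1). The integrand is therefore continuous at $s=0$. Dividing by $h$ and letting $h\to0$ gives (3) with $b=B$. Continuity extends it to $d_j=1$.

*(i)* Fix $d_0$. We claim that there is a mean-zero $w(Y)$ with
$$N_{d_0}(w)\le b_{\rm loc},\qquad E_{d_0}[w1\{Y\le i\}]\ge F_i'(d_0)\quad\text{for all }i<m.$$
Otherwise, the separating hyperplane theorem yields $c_i\ge0$ with
$$\sum_ic_iF_i'(d_0)>b_{\rm loc}\,N^*_{d_0}\Big(\sum_ic_i1\{Y\le i\}\Big).$$
This contradicts (3) for $\tau(y)=-\sum_ic_i1\{y\le i\}$.

Let $L$ be the piecewise linear function that vanishes at $0$ and $1$ and takes the value $E_{d_0}[w1\{Y\le i\}]$ at $F_i(d_0)$. Then $L'$ has the distribution of $w$. Lemma 6.2 gives a smooth $H_{d_0}$ with $N(H_{d_0}')\le b_{\rm loc}+2\varepsilon$. By continuity, $H_{d_0}(F_i(d))>F_i'(d)$ for all $i<m$ and all $d$ near $d_0$.

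A finite smooth partition of unity in $d$ combines these functions into a single $H(d,t)$ with both properties at every $d$. Apply Lemma 6.1 and set
$$r(d,u)\equiv\#\{i<m:V(d,u)>F_i(d)\}. \tag{7}$$
Because $V$ is uniform, this reproduces the data. Each function $V(\cdot,u)-F_i$ has positive derivative at every zero, so once positive it remains positive. The structure is therefore monotone. Let $\varepsilon\to0$.

*(ii)* Taking $\tau(y)=1\{y>i\}$ in (3) gives $\partial_jF_i\le b_{\rm loc}K(F_i)$. Apply Lemma 6.2 to $b_{\rm loc}K_\alpha$. Apply Lemma 6.1 to the resulting $H$, with $s=d_1+\dots+d_k$, and define $r$ as in (7).

At a zero of $V-F_i$, the derivative in $d_j$ is $H(F_i)-\partial_jF_i>0$. Thus $r$ is nondecreasing in every cause. Every score equals $H'(V)$ and has norm at most $b_{\rm loc}N(K'_\alpha)+2\varepsilon$. Let $\varepsilon\to0$.

*(iii)* For $q=1$, we have $N(K'_\alpha)=\frac12+\frac12=1$. For $q=\infty$, we have $K_\alpha(t)=\min(t,1-t)$, so again $N(K'_\alpha)=1$. In these cases (ii) suffices.

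For the other norms, take $k=2$ and $\beta\in(\alpha,\frac12)$. Choose smooth nondecreasing functions $\theta$ and $\omega$ on $[0,\infty)$ as follows. The function $\theta$ starts at $\beta$ and equals $1-\beta$ on $[1,\infty)$. The function $\omega$ is the identity on $[0,1]$ and satisfies $\omega'\le1$ and $\omega\le2$. Put
$$\mu^h(d)\equiv\theta(d_2/h^2)-h\,\omega(d_1/h)\,K(\theta(d_2/h^2)).$$
For small $h$, these data satisfy A.1, and
$$\partial_2\mu^h\ge0,\qquad-\partial_1\mu^h\le(1+O(h))K(\mu^h).$$
Hence $0<b_{\rm loc}\le1+O(h)$. Lemma 6.3 applies with $L=K$ and $s_0=0$, so $\liminf b^*/b_{\rm loc}\ge N(K'_\beta)$. As $\beta\downarrow\alpha$, this tends to $N(K'_\alpha)$.

For $k>2$, let the data ignore the additional causes. Any structure then restricts to a structure on a two-dimensional face. ■

**Proof of Corollary 3.2** The $L^1$ and $L^\infty$ cases were computed above. For the range, $K_\alpha'$ decreases from $1-\alpha$ to $-(1-\alpha)$. For $L^2$, each end interval contributes $K(\alpha)^2/\alpha=1-\alpha$ to $\int(K'_\alpha)^2$. Therefore
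$$\int_0^1(K'_\alpha)^2=2(1-\alpha)+\int_\alpha^{1-\alpha}\Big(\frac1{4t(1-t)}-1\Big)dt=1+\frac12\log\frac{1-\alpha}{\alpha}.\qquad■$$

**Proof of Corollary 3.3** Here $b_{\rm loc}$ is the supremum of $\Psi'/K(\Psi)$ over an interval containing $0$. For the logit link and the range, this ratio is identically $1$.

For the probit link, comparing the bivariate normal probabilities of a square and its circumscribed disc gives $(2\Psi(x)-1)^2\le1-e^{-x^2}$. Hence $(\Psi')^2\le(2/\pi)\Psi(1-\Psi)$, with equality at $0$.

The monotone structure
$$g(u\mid d)=\Psi'(u-d_1),\qquad r(d,u)=1\{u\le\gamma(d_2-\tfrac12)\}$$
gives $b^*\le1$ in (i) and $b^*\le2$ in (ii).

For the lower bounds, apply Lemma 6.3 with $h=\gamma^{-1/2}$, $s_h(t)=\frac12+h^2\Psi^{-1}(t)$, and $L=\Psi'\circ\Psi^{-1}$. In (i), $L'=-\Psi^{-1}$, which has $L^2$ norm $1$. In (ii), $L'(t)=1-2t$, which has range $2$. Let $\beta\to0$. ■

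In what follows, $Q'$ is the derivative of $Q$ in $t$.

**Lemma 6.4** Suppose A.2 holds and (4) holds at a given $(j,d)$. Then there is an absolutely continuous $H$ on $[0,1]$, vanishing at both ends, such that
$$w\equiv H',\qquad v\equiv\partial_jQ+Q'H$$
satisfy $\|v\|_2\le a$ and $\|w\|_2\le b$. Regard $v$ and $w$ as functions of $Y$ through $t=F(Y\mid d)$. Then
$$\partial_jE_df(Y)=E_d[f'(Y)v+f(Y)w] \tag{8}$$
for every bounded $f$ with bounded continuous derivative. ■

**Proof** By A.2, $\partial_jE_df(Y)=\int f'(Q)\,\partial_jQ\,dt$ for such $f$, and this expression is continuous in $d$.

By (4), the linear functional $(\tau'(Q),\tau(Q)-\mu_\tau)\mapsto\partial_j\mu_\tau$ is dominated by $a\|\cdot\|_2+b\|\cdot\|_2$. Extend it by the Hahn–Banach theorem to all pairs in $L^2\times L^2$ whose second component has mean zero. This gives $v$ and $w$ with the stated norms, with $\int w=0$, and with
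$$\int\tau'(Q)\,\partial_jQ=\int\tau'(Q)\,v+\int\tau(Q)\,w.$$
Put $H(t)\equiv\int_0^tw$. The last integral equals $-\int\tau'(Q)Q'H$. Since $\tau'\in C_c^\infty$ is arbitrary, $v=\partial_jQ+Q'H$ almost everywhere.

In particular, $Q'H\in L^2$. The function $f(Q)H$ therefore has an integrable derivative, and it vanishes at both ends. Integrating that derivative gives (8). ■

**Proof of Proposition 4.1** (i) The product rule and Fubini's theorem give
$$\mu_\tau(d+he_j)-\mu_\tau(d)=\int_0^hE_{d+se_j}[\tau'(Y)\,\partial_jr+\tau(Y)S_j]\,ds.$$
By Cauchy–Schwarz, the integrand is bounded in absolute value by the right side of (4) at $d+se_j$, which is continuous in $s$. Divide by $h$ and let $h\to0$. This argument uses the structure only near $d$.

(ii) Fix $d_0$ and take $H$ from Lemma 6.4. The truncation $H_\delta\equiv\operatorname{sgn}(H)(|H|-\delta)_+$ has compact support in $(0,1)$. As $\delta\to0$, dominated convergence gives $H_\delta'\to H'$ and $Q'H_\delta\to Q'H$ in $L^2$. Here we use that $H'=0$ almost everywhere on $\{H=0\}$.

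Mollifying $H_\delta$ then yields $\tilde H\in C_c^\infty(0,1)$ with
$$\|\tilde H'\|_2<b+\varepsilon,\qquad\|\partial_1Q+Q'\tilde H\|_2<a+\varepsilon$$
at $d_0$. By A.2 these inequalities persist near $d_0$. They are convex in $\tilde H$, so a finite smooth partition of unity gives an $H(d,t)$ satisfying them at every $d$.

Apply Lemma 6.1 and set $r(d,u)\equiv Q(V(d,u)\mid d)$. Then $\partial_1r=\partial_1Q+Q'H$ and $S_1=\partial_tH$, both evaluated at the uniform variable $V$. ■

**Proof of Theorem 4.2** The proof combines the conditional quantile representation (e.g., Matzkin, 2003) with conditioning on a Gaussian measurement, the device behind stochastic localization (Eldan, 2013).

A distribution has *Poincaré constant at most $\kappa$* if $\operatorname{var}f\le\kappa E(f')^2$ for all smooth $f$. We use two standard facts.

- If $-\log p(y)-y^2/(2\kappa)$ is convex, the constant is at most $\kappa$ (Brascamp and Lieb, 1976).
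- Multiplying a density by $e^\psi$ and renormalizing multiplies the constant by at most $e^{\sup\psi-\inf\psi}$ (the perturbation argument of Holley and Stroock, 1987).

*Construction.* Fix $\ell>0$, and let $\phi$ be the $N(0,\ell^2)$ density. Given $d$, let $Z$ equal $Y$ plus independent noise with density $\phi$. Then $Z$ has density $g_0(z\mid d)\equiv E_d\,\phi(z-Y)$. The distribution function of $Y$ given $Z=z$ is
$$G(y\mid z,d)=\frac1{g_0(z\mid d)}\int_0^{F(y\mid d)}\phi(z-Q(t\mid d))\,dt.$$
By A.2 it is continuously differentiable in $(y,d)$, with positive derivative in $y$.

Take $u=(z,t)\in\mathbb R\times(0,1)$, and put
$$g(u\mid d)\equiv g_0(z\mid d),\qquad r(d,u)\equiv G^{-1}(t\mid z,d).$$
This reproduces the joint distribution of $(Y,Z)$. By the implicit function theorem, $r$ is continuously differentiable in $d$.

*Scores.* Fix $(j,d)$, take $v$ and $w$ from Lemma 6.4, and put
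$$W\equiv w+v\,(Z-Y)/\ell^2.$$
Since $Z-Y$ is independent of $Y$, we have $E_dW=0$ and $E_dW^2\le b^2+a^2/\ell^2$. Applying (8) to $y\mapsto f(y)\phi(z-y)$ gives
$$\partial_j\{g_0(z\mid d)\,E_d[f(Y)\mid z]\}=g_0(z\mid d)\,E_d[f'(Y)v+f(Y)W\mid z]. \tag{9}$$
With $f=1$, this shows that $S_j=E_d[W\mid Z]$. Thus $S_j$ has mean zero, and
$$\sigma_j\le(b^2+a^2/\ell^2)^{1/2}. \tag{10}$$

*Effects.* Let $f'\in C_c^\infty$. Locally in $d$, the function $f'(r(d,(z,t)))$ vanishes for $t$ outside a compact subset of $(0,1)$. We may therefore differentiate under the integral to obtain $\partial_jE_d[f(Y)\mid z]=E_d[f'(Y)\,\partial_jr\mid z]$. Combining this with (9) yields
$$E_d[f'(Y)(\partial_jr-v)\mid z]=\operatorname{cov}_d(f(Y),W\mid z).$$

Suppose every $G(\cdot\mid z,d)$ has Poincaré constant at most $\Lambda^2\ell^2$. The right side is then bounded in absolute value by
$$\Lambda\ell\,E_d[f'(Y)^2\mid z]^{1/2}\,E_d[W^2\mid z]^{1/2}.$$
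Given $z$, the variable $\partial_jr-v$ is a locally square integrable function of $Y$. Since $f'\in C_c^\infty$ is arbitrary,
$$E_d[(\partial_jr-v)^2\mid z]\le\Lambda^2\ell^2E_d[W^2\mid z].$$
Averaging over $z$ and using the triangle inequality gives
$$\sigma_{r,j}\le a+\Lambda(a^2+\ell^2b^2)^{1/2}. \tag{11}$$

*(i)* The conditional density is proportional to $p(y\mid d)\phi(z-y)$, so the first fact gives $\Lambda=1$. Take $\ell=a/(2b)$. Then (10) and (11) give $\sigma_j\le\sqrt5\,b$ and $\sigma_{r,j}\le(1+\sqrt5/2)a\le\sqrt5\,a$.

*(ii)* If the components have variance $s^2$, conditioning on $z$ gives another two-normal mixture. Its component variance is $s^2\ell^2/(s^2+\ell^2)\le\ell^2$, and its separation is multiplied by $\ell/(s^2+\ell^2)^{1/2}\le1$.

After standardizing, such a density is either normal or proportional to $e^{-y^2/2}\cosh(R_0(y-y_0))$ for some $y_0$ and $0<R_0\le R$. Define $h(x)\equiv x^2/4$ for $|x|\le2R_0$ and $h(x)\equiv R_0|x|-R_0^2$ otherwise. Then $h''\le\frac12$, and
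$$-\log2\le\log\cosh(R_0x)-h(x)\le R_0^2.$$
The two facts bound the Poincaré constant by $2\cdot2e^{R^2}$. Hence we may take $\Lambda=2e^{R^2/2}$. Setting $\ell=a/b$ in (10) and (11) completes the proof. ■

**Proof of Theorem 4.3** Throughout, $C$ denotes constants independent of $n$, and $n\ge20$. The example separates two subpopulations along a long spiral band and lets their shares change slowly along it.

*The data.* Use polar coordinates $(\varrho,\vartheta)$ about the center of the square. Let $s\in[0,1)$ be the fractional part of $n\varrho-\vartheta/(2\pi)$. Fix two functions with values in $[0,1]$: a function $\zeta\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$, and a function $\chi\in C_c^\infty(0.1,0.5)$ equal to $1$ on $[0.2,0.4]$. Put
$$\psi\equiv\chi(\varrho)\zeta(s),\qquad\lambda\equiv\varrho-s/n,\qquad R\equiv1+4\sqrt{\log n},\qquad\eta\equiv\frac1{Rn^2}.$$
The function $\psi$ is smooth, satisfies $|\nabla\psi|\le Cn$, and has support inside the open set
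$$O\equiv\{0.1<\varrho<0.5,\ s\ne0\}.$$
On $O$, the function $\lambda$ locally equals $\vartheta/(2\pi n)$ plus a constant. Thus $|\nabla\lambda|\le C/n$ there. Also, $0.05<\lambda<0.5$ on $O$.

For $d\in O$, let $Y$ have the distribution
$$\lambda\,N(\psi/n^2,\eta^2)+(1-\lambda)\,N(-\psi/n^2,\eta^2).$$
Off the support of $\psi$, let $Y$ be $N(0,\eta^2)$. These definitions agree on the overlap, so the data are smooth. Their separation is at most $R$.

To check A.2, note that $\partial_jQ=-\partial_jF/p$, evaluated at $Q$. For fixed $n$, the terms of $\partial_jF$ that come from moving the means are bounded by a multiple of $p$. So is the difference of the two component distribution functions. Outside the interval between the means this follows from the mean value theorem, and inside it $p$ is bounded below. Hence $\partial_jQ$ is bounded and continuous, which gives A.2.

*(i)* On $O$, take $U=(I,\epsilon)$, where $I=\pm1$ with $P_d(I=1)=\lambda(d)$ and $\epsilon$ is an independent standard normal variable. Put $r\equiv I\psi/n^2+\eta\epsilon$. Then
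$$\sigma_j=\frac{|\partial_j\lambda|}{\sqrt{\lambda(1-\lambda)}}\le\frac Cn,\qquad\sigma_{r,j}=\frac{|\partial_j\psi|}{n^2}\le\frac Cn.$$
Off the support of $\psi$, take $U=\epsilon$ and $r\equiv\eta\epsilon$. Local admissibility follows from the proof of Proposition 4.1(i).

*(ii)* Consider any smooth structure on the square. Write
$$\sigma^2\equiv\sigma_1^2+\sigma_2^2,\qquad\sigma_r^2\equiv\sigma_{r,1}^2+\sigma_{r,2}^2,\qquad B^2\equiv\int_{\mathcal D}\sigma^2.$$
Suppose that $\int_{\mathcal D}\sigma_r^2\le1$ and $B<\infty$.

We first show that the composition of the population changes little. Let $\bar g(u)$ be the average of $g(u\mid d)$ over the square, and put $e(d)\equiv\int|g(u\mid d)-\bar g(u)|\,d\nu$. Join two independent uniform points of the square by one horizontal and one vertical segment. Since $\int|\partial_jg|\,d\nu\le\sigma_j$ in the interior, averaging gives
$$\int_{\mathcal D}e\le\int_{\mathcal D}(\sigma_1+\sigma_2)\le2B. \tag{12}$$

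Next we track the share of the upper subpopulation. Choose a smooth $\tau$ equal to $0$ below $-\eta$ and to $1$ above $\eta$, with $0\le\tau'\le1/\eta$. Define
$$J(d)\equiv\int\tau(r(d,u))\min\{2g(u\mid d),\bar g(u)\}\,d\nu.$$
Since $|\min(2g,\bar g)-g|\le|g-\bar g|$, we have
$$|J-\mu_\tau|\le e. \tag{13}$$

Along a smooth unit-speed curve in the interior of the square, the integrand of $J$ is Lipschitz for each $u$. Its derivative is bounded almost everywhere by
$$2g\,|\tau'(r)|\,|\nabla r|+2|\nabla g|\,1\{2g\le\bar g\}.$$
Moreover, $P_d(2g\le\bar g)\le e(d)$, because $g\le\bar g-g$ on this event. By Fubini's theorem and Cauchy–Schwarz, the change in $J$ along the curve is at most the arc length integral of
$$\Gamma(d)\equiv2\sigma_r(d)\,\|\tau'(Y)\|_d+2\sigma(d)\,e(d)^{1/2}. \tag{14}$$

Now consider the band $\Sigma\equiv\{0.2\le\varrho\le0.4,\ \frac14\le s\le\frac34\}$. Here $\psi=1$, so the component means are $\pm R\eta$. A standard normal variable exceeds $R-1$ with probability at most $e^{-(R-1)^2/2}=n^{-8}$. Therefore, on $\Sigma$,
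$$|\mu_\tau-\lambda|\le n^{-8},\qquad\|\tau'(Y)\|_d\le n^{-4}/\eta=Rn^{-2}.$$
With (12) and Cauchy–Schwarz, this gives
$$\int_\Sigma\Gamma\le2Rn^{-2}+2B(2B)^{1/2}. \tag{15}$$

Use $(\varrho,s)$ as coordinates on $\Sigma$. The area element is $2\pi\varrho\,d\varrho\,ds\ge d\varrho\,ds$. For fixed $s$, the curve parameterized by $\varrho$ is a spiral with speed $(1+(2\pi n\varrho)^2)^{1/2}\le3n$. Along it, $\lambda$ rises by $0.1$ when $\varrho$ rises by $0.1$. By (13) and (14), for $\varrho\in[0.2,0.3]$,
$$0.1-2n^{-8}\le e(\varrho,s)+e(\varrho+0.1,s)+3n\int_{0.2}^{0.4}\Gamma(\varrho',s)\,d\varrho'.$$
Integrate over $\varrho\in[0.2,0.3]$ and $s\in[\frac14,\frac34]$, and apply (12) and (15):
$$0.004\le2B+0.6\,R/n+0.6\sqrt2\,nB^{3/2}.$$
Since $R/n\to0$, it follows that $B\ge cn^{-2/3}$ for all large $n$. ■

**Proof of Corollary 4.4** The upper bound is Theorem 4.2(ii). For the lower bound, use Theorem 4.3 with $n=\lfloor e^{(R-1)^2/16}\rfloor$, letting the data ignore any additional causes. If $(MC/n,MC/n)$ is attainable, then either $\sqrt2\,MC/n>1$ or $\sqrt2\,MC/n\ge cn^{-2/3}$. In both cases $M$ is at least a positive constant times $n^{1/3}$, which exceeds $e^{R^2/50}$ for large $R$. ■
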